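# Can Less Noise be Harder? When Unbalanced Label Noise Rates Defeat Even Weak Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns showed that a class that is efficiently learnable from statistical queries (SQ) remains so when all labels are flipped at a common rate. We ask whether anything of this theorem survives when some instances receive *less* noise than others. We show that not even weak learning survives. We construct a class of binary classifiers on $\{0,1\}^N$ that is SQ-learnable in polynomial time under every distribution. We then flip labels at a vanishing rate, and only inside an unobserved group of vanishing mass. Any SQ learner now needs complexity $N^{\Omega((\log\log N)^2)}$ to beat random guessing noticeably. Adding noise to the remaining instances, until the two rates agree, makes the same problem learnable in polynomial time again. The lower bound is unconditional. Its main ingredient is a low-degree inequality that holds on every positive example and is violated on average once a few labels are flipped.

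## 1 Introduction

Liu and Wang [17] proposed inserting noise into the cleaner part of a dataset until all noise rates are equal. They showed that this can improve accuracy and fairness guarantees, and they gave a test for finding the cleaner of two observed classes or groups. Their work raises a more basic question. Is balance a convenience that a better algorithm could do without, or can it decide whether efficient learning is possible at all? Three observations guide our answer.

**Observation I: Balanced noise is harmless to SQ learners.** A common noise rate shrinks every correlation with the label by the same factor. A learner that only uses expectations can undo this [16].

**Observation II: Known hardness under unbalanced noise concerns high accuracy.** Under Massart noise, each instance has its own rate, bounded by $\eta$. For halfspaces it is hard to get error well below $\eta$ [10, 19], but error $\eta+\epsilon$ is achievable [8]. This leaves room for a general theorem saying that every SQ-learnable class stays approximately learnable when $\eta$ is small.

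**Observation III: A few mislabeled examples can cancel a signal exactly.** Suppose all positive examples satisfy an inequality that random examples violate on average. Then the positive examples reveal something about the target. A rare group of false positives can restore the average and erase this information. The difficulty is to ensure that no other low-complexity statistic detects the group.

We turn the third observation into a construction and rule out the general theorem. Our contributions are as follows.

- We give an efficiently SQ-learnable binary class that SQ algorithms cannot efficiently learn to error $0.49$ under Massart noise of rate $o(1)$ (Theorem 1). The noise rate takes only two values.
- We show that balancing these two rates gives a superpolynomial reduction in SQ complexity (Corollary 2).
- We show that no efficient SQ procedure can balance the rates in general when the groups are unobserved (Corollary 3).

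Proofs not given in the main text appear in the Appendix.

### 1.1 Related work

Learning under a common noise rate goes back to [1]. Class-dependent rates can be handled by loss correction [20], and rates that are constant on a known partition by the reduction in [23]. Bounded instance-dependent noise was introduced in [25] and is named after [18]. Diakonikolas, Gouleakis and Tzamos [8] learned halfspaces in this model and asked which other classes admit nontrivial algorithms. They noted that Kearns' simulation does not apply, but this does not exclude a different transformation.

The closest positive result is due to Chen, Koehler, Moitra and Yau [6]. Distribution-free learnability from *correlational* queries, of the form $\mathbb E[Y\psi(X)]$, does imply Massart learnability. A booster for Massart weak learners appears in [9]. Theorem 1 shows that the implication in [6] fails for general SQ learners, even if we only ask for a weak learner.

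The lower bounds in [6, 10, 11, 19] concern error close to the optimum or below $\eta$. Those in [12] need at least three labels and a singular noise matrix. Patel [22] separates distribution-free SQ learning from dimension complexity. To our knowledge, no binary SQ-learnable class was known to resist weak learning under small Massart noise.

We borrow several tools. Our lower bound uses the pairwise-correlation method [2, 13], and distributions on interlaced lattices as in [3, 10]. Lemma 5 uses polynomial approximation with weight $e^{-|x|}$ [14]. Our keys come from the concatenated code of [26]. Passing to a sparse random domain is in the spirit of [24]. We also exploit a mismatch between $L^1$ and $L^2$ bounds for polynomials. Recent counterexamples to dimension-free polynomial inequalities below $L^2$ [5, 7] are related in theme, though we do not use them.

## 2 Preliminaries

An instance $X\sim\mathcal D$ has clean label $Y=c(X)\in\{-1,+1\}$, where the target $c$ belongs to a known class. We write $R_{\mathcal D}(h)=\mathbb P(h(X)\ne Y)$.

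**Noise model.** The learner observes $\tilde Y$, where $\mathbb P(\tilde Y\ne Y\mid X=x)=e(x)$. The noise is *balanced* if $e(x)$ is constant, and *$\eta$-Massart* if $e(x)\le\eta$ everywhere. In the *two-group* case, each instance has an unobserved attribute $Z=Z(x)\in\{a,b\}$ and $e(x)=e_{Z(x)}$.

**Statistical queries.** An SQ algorithm adaptively submits functions $\psi(x,y)\in[-1,1]$. It receives the expectation of $\psi$ on the observed data, up to an adversarial additive error called the tolerance. An efficient algorithm has polynomial running time, polynomial-time queries and inverse-polynomial tolerance. Our lower bound only restricts the number of queries and the tolerance.

**Notations.** Expectations on a cube are uniform unless specified, and densities are relative to the uniform measure. A density is *$k$-wise uniform* if its Fourier coefficients of degrees $1,\dots,k$ vanish. We write
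$$\mathrm{Stab}_r(f)=\sum_{J}\hat f(J)^2r^{|J|},\qquad \chi_j(z)=\binom mj^{-1/2}\sum_{|J|=j}\prod_{l\in J}z_l\quad(z\in\{\pm1\}^m).$$
The functions $\chi_0,\dots,\chi_d$ form an orthonormal basis of the polynomials of degree at most $d$ in $\sum_l z_l$. We use three standard facts.

- **(F1)** If $f$ has degree $d$ and $r\ge2$, then $\|f\|_r\le(r-1)^{d/2}\|f\|_2$ [21].
- **(F2)** If $X_i\le\sigma$ are independent and $\sum_i\mathbb EX_i^2\le v$, then $\mathbb P(\sum_i(X_i-\mathbb EX_i)\ge t)\le\exp(-t^2/(2v+2\sigma t/3))$ [4].
- **(F3)** Given $P$ points of $\mathbb F_Q^2$, all polynomials of degree at most $d$ passing through more than $\sqrt{dP}$ of them can be listed in time $\mathrm{poly}(P,Q)$ [15].

## 3 Unbalancing error rates can destroy weak learnability

**Theorem 1.** *There are a constant $c_0>0$, an infinite sequence of lengths $N$, classes $\mathcal C_N$ of polynomial-size circuits on $\{0,1\}^N$, and rates $0<\eta\le\exp(-(\ln N)^{1/6})$ with the following properties. Let $\delta_N=N^{-c_0(\ln\ln N)^2}$.*

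*(i) One efficient SQ algorithm, given clean labels, achieves $R_{\mathcal D}(h)\le\epsilon$ for every $c\in\mathcal C_N$ and every $\mathcal D$, in time $\mathrm{poly}(N,1/\epsilon)$.*

*(ii) Consider any SQ algorithm making at most $1/\delta_N$ queries of tolerance at least $\delta_N$. There are a target $c\in\mathcal C_N$, a distribution $\mathcal D$, two-group noise with*
$$e_a=0,\qquad e_b=\eta,\qquad \mathbb P(Z=b)\le2\eta,$$
*and valid query answers such that, with probability at least $0.99$, its output satisfies*
$$\mathbb P(h(X)\ne\tilde Y)\ge\tfrac12-\delta_N,\qquad\text{and hence}\qquad R_{\mathcal D}(h)\ge\tfrac12-\delta_N-2\eta^2 .$$

The rate $\eta$ cannot be made smaller than every inverse polynomial. Noise below a quarter of a learner's tolerance changes each of its queries by at most half that tolerance.

### 3.1 When does adding noise help?

**Corollary 2.** *Take any instance from Theorem 1(ii) and flip the labels of group $a$ with probability $\eta$. The resulting problem has the same target, the same distribution of instances, and at least as much noise at every point. It is SQ-learnable to error $\epsilon$ in time $\mathrm{poly}(N,1/\epsilon)$.*

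*Proof.* The new label $\hat Y$ has balanced noise $\eta$. Following [16], write a query as $\psi_0(X)+Y\psi_1(X)$ and use $\mathbb E[\hat Y\psi_1]=(1-2\eta)\mathbb E[Y\psi_1]$ to simulate the learner of Theorem 1(i). ∎

The flips in Corollary 2 require knowledge of the groups. A *relabeling rule* is any randomized map from $(X,\tilde Y)$ to a new label $\hat Y$. Write $\hat e(x)=\mathbb P(\hat Y\neq Y\mid X=x)$.

**Corollary 3.** *There is a constant $C$ such that no efficient SQ algorithm does the following on every instance from Theorem 1(ii): with probability at least $1/2$, it outputs a relabeling rule and a number $e\le1/4$ with $\mathbb E|\hat e(X)-e|\le N^{-C}$.*

*Proof.* Given such a rule, $\mathbb E[\hat Y\psi_1]$ is a statistical query on the noisy data. It lies within $2N^{-C}$ of $(1-2e)\mathbb E[Y\psi_1]$. For large $C$ we can therefore simulate the learner of Theorem 1(i) with $\epsilon=0.1$. This contradicts Theorem 1(ii). ∎

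## 4 Hiding a low-degree signal with a small noisy group

All statements below hold for every sufficiently large integer $L$. Set
$$Q=2^{L^2},\quad \Delta=Q^2,\quad m=L\Delta^2,\quad K=\lfloor L/1000\rfloor,$$
$$\eta=e^{-\sqrt L/4},\quad \sigma=\eta^4,\quad \rho=(1-\eta)/\eta .$$

A *block* is a vector $z\in\{\pm1\}^m$, and its *level* is $k(z)=\sum_l z_l/(2\Delta)$. We call a block *even* or *odd* if its level is an even or odd integer. For integer $k$, let $p(k)=\Delta\,\mathbb P(k(z)=k)$. Let $k_0$ be an even integer nearest to $180L/\ln L$. A block of level $k_0$ is a *peak*.

**Lemma 4.** *Uniformly over integers $|k|\le L$, we have $p(k)=(1+o(1))\sqrt{2/(\pi L)}\,e^{-2k^2/L}$. Moreover, there is $s=(720+o(1))/\ln L$ such that, for all integers $x$,*
$$p(k_0+x)\le p(k_0)\,w(x),\qquad\text{where } w(x):=e^{-sx-x^2/L}.$$

Put $p_0=p(k_0)$, $M=\lfloor1/p_0\rfloor$ and $D=\lfloor s^2L\rfloor$. Both $D$ and $\ln M$ are $\Theta(L/\ln^2L)$. The learner will use statistics of degree $D$, and the noise will hide all statistics of degree up to $2K$. The ratio $K/D=\Theta(\ln^2L)$ is the source of our separation.

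### 4.1 A polynomial that isolates one level

**Lemma 5.** *There is a real polynomial $q$ of degree at most $D$ with $q(0)=1$ such that, on the integers:*

1. *$q(x)\le\sigma$ for $x<0$, and $q(x)\le0$ for $x>0$;*
2. *$\sum_{x<0}q(x)^2w(x)\le\sigma^2$ and $\sum_{x>0}|q(x)|w(x)\le\sigma$;*
3. *$\sum_xq(x)^2w(x)\le e^{L}$.*

Part 2 uses a different norm on each side. We will sum $q$ over $M$ blocks. Levels below $k_0$ are common, so their contributions average out and a second-moment bound suffices. Levels above $k_0$ are rare, so a first-moment bound suffices. A polynomial can grow at a rate strictly between the two limits that these bounds impose. The remaining slack lets it isolate a single level at low degree.

The next lemma says that low-degree tests cannot tell even blocks from odd ones.

**Lemma 6.** *There are $2K$-wise uniform densities $\nu_0,\nu_1\le3\Delta$, supported on even and odd blocks respectively. Each gives probability between $p(k)$ and $3p(k)$ to every level $k$ of its parity.*

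### 4.2 From the polynomial to noisy labels

We now consider arrays $z=(z_1,\dots,z_M)$ of blocks. Define
$$\varphi(z_i)=q(k(z_i)-k_0),\qquad S(z)=\sum_{i=1}^M\big(\varphi(z_i)-\mathbb E\varphi\big).$$
Let $\tilde S$ be $S$ with each summand rounded down to a multiple of $2^{-m}$. Our positive examples and our noisy group are
$$T=\{z:\text{ some block is odd, no block is a peak, }\tilde S(z)\le-\eta^2/4\},$$
$$G=\{z:\text{ some block is odd, some block is a peak}\}.$$

Draw the blocks independently from
$$\nu=(1-\eta^2)\nu_1+\eta^2\nu_0.$$
Then $S$ has mean zero. Peaks contribute about $\eta^2$ to this mean, but they usually do not occur. So almost every draw either lies in $T$ or contains a peak. The draws with a peak will be our false positives.

For these flips to have rate $\eta$, the observed negative examples must contain $\rho$ times as much mass on $G$. We compensate for this extra mass by removing peaks from a separate population of all-even arrays. Let $\beta=\eta^2\nu_0\mathbf 1[k=k_0]$ and define
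$$f_+=\nu^{\otimes M},\qquad f_-=\rho\big(\nu^{\otimes M}-(\nu-\beta)^{\otimes M}\big)+\nu_0^{\otimes M}-\rho\big(\nu_0^{\otimes M}-(\nu_0-\beta)^{\otimes M}\big).$$
The two terms multiplied by $\rho$ cancel in low degree. The function $f_-$ can be negative, but only on a negligible set. With $J(z)$ denoting the number of peaks, the weights we actually use are
$$g_+=f_+\mathbf 1_{T\cup G},\qquad g_-=\rho f_+\mathbf 1_G+\nu_0^{\otimes M}\max\{0,\,1-\rho(1-(1-\eta^2)^{J})\}.$$

**Proposition 7.** *The following hold for $y\in\{+,-\}$.*

*(a) We have $S=\sum_{i=1}^M\sum_{j=1}^Dc_j\chi_j(z_i)$ with $|c_j|\le e^L$, and $S\le-\eta^2/5$ on $T$. Membership in $T$ has a circuit of size $\mathrm{poly}(m,M)$.*

*(b) We have $g_-=0$ on $T$, $g_-=\rho g_+$ on $G$, and $g_+=0$ elsewhere. Also $\mathbb E[(g_++g_-)\mathbf 1_G]\le3\eta$.*

*(c) We have $\mathbb Ef_y=1$ and $\mathbb E|f_y-g_y|\le Q^{-K}$. Both $|f_y|$ and $g_y$ are at most $Q^{3M}/2$.*

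*(d) We have $\mathrm{Stab}_r(f_y-1)\le Q^{-K/2}$ for $0\le r\le7M/Q$.*

## 5 Learning under every distribution without noise

The inequality in Proposition 7(a) must reveal the target under *every* distribution, including distributions chosen to conceal it. We arrange this by encoding the target with a list-decodable code and making the domain sparse.

### 5.1 The concept class

**Keys.** Identify $\mathbb F_Q$ with $\mathbb F_2^{L^2}$ as a vector space, and $[\Delta]$ with $\mathbb F_Q^2$. Each polynomial $\kappa$ over $\mathbb F_Q$ of degree less than $7M$ defines a key
$$u(v,v')=(-1)^{\langle\kappa(v),v'\rangle}.$$
There are $Q^{7M}$ keys. The correlation $\mathbb E_\alpha[u(\alpha)u'(\alpha)]$ of two distinct keys equals the fraction of points where their polynomials agree. It therefore lies in $[0,7M/Q]$.

**Signed pointers.** Let $\Omega=([\Delta]\times\{\pm1\})^{M\times m}$. An element $\omega=(\alpha_{il},\xi_{il})$ and a key $u$ determine an array $z^u(\omega)$ with entries $\xi_{il}u(\alpha_{il})$. We write $f_y^u=f_y\circ z^u$ and $g_y^u=g_y\circ z^u$.

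Give real functions on $[\Delta]^j$ the inner product of the uniform probability measure. For $i\le M$ and $1\le j\le D$, define $\Phi_{ij}(\omega)$ by
$$\langle A,\Phi_{ij}(\omega)\rangle=\binom mj^{-1/2}\sum_{l_1<\dots<l_j}A(\alpha_{il_1},\dots,\alpha_{il_j})\,\xi_{il_1}\cdots\xi_{il_j}\quad\text{for all }A.$$
Its entries have magnitude at most $B:=(\Delta m)^D$, and
$$\langle u^{\otimes j},\Phi_{ij}(\omega)\rangle=\chi_j(z^u(\omega)_i).\tag{1}$$

**A sparse domain.** Set $n=30ML^2$, $W=\Delta^D$ and $\Lambda=2(6nD)^{D/2}$. We call $t\in\{0,1\}^n$ a *seed*.

**Lemma 8.** *There is a map $F:\{0,1\}^n\to\Omega$ with a circuit of size $Q^{O(D)}$ and the following properties.*

*(a) For all keys $u,u'$ and both $y$, consider the four functions*
$$(f_y^u-1)(f_y^{u'}-1),\qquad |f_y^u-g_y^u|,\qquad f_y^u,\qquad g_y^u\,\mathbf 1[z^u\in G].$$
*The mean of each at $F(t)$, for uniform $t$, is within $Q^{-K}$ of its mean on $\Omega$.*

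*(b) If a distribution gives every seed probability at most $1/(WB)$, then $\|\mathbb E\,\Phi_{ij}(F(t))\|\le2\Lambda+2$ for all $i,j$.*

Fix such an $F$. Let $\mathsf H$ be a string listing $L,M,D$ and circuits for $F$ and $T$, padded to length at least $Q^D$. An instance is a pair $(\mathsf H',t)$ of total length $N=|\mathsf H|+n$. The class $\mathcal C_N$ contains one concept per key:
$$c_u(\mathsf H',t)=+1\quad\iff\quad \mathsf H'=\mathsf H\ \text{ and }\ z^u(F(t))\in T.$$
The header $\mathsf H$ lets a single learner work without advice. Since $Q^D\le N\le Q^{O(D)}$, the quantities $m,M,n,W,B$ are polynomial in $N$, and so is the circuit size of $c_u$.

### 5.2 Our learner

Set $\tau=2^{-2L}$ and $\gamma=\tau^2/(144\Lambda^2)$.

**Lemma 9.** *Given $\Psi:[\Delta]^j\to\mathbb Q$ with $j\le D$ and $\|\Psi\|\le3\Lambda$, one can compute in polynomial time a list containing every key $u$ with $|\langle\Psi,u^{\otimes j}\rangle|\ge\tau/2$.*

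**Algorithm 1: Memorize or decode.**

1. Estimate $\mathbb P(Y=+1)$ within $\epsilon/10$. If the estimate is at most $\epsilon/2$, output the constant $-1$. Otherwise read $\mathsf H$ from the positive examples, one bit per query.
2. Let $\theta=\epsilon/(4WB)$. By prefix search, find a list $\mathcal L$ of positive seeds that includes every positive seed of mass at least $\theta$.
3. Estimate the positive mass outside $\mathcal L$ within $\epsilon/10$. If the estimate is at most $\epsilon/2$, output the classifier that is positive exactly on $\{\mathsf H\}\times\mathcal L$.
4. Let $\mathcal D'$ be the distribution of positive seeds outside $\mathcal L$. For all $i,j$, estimate every entry of $\mathbb E_{\mathcal D'}\Phi_{ij}(F(t))$ within $\tau/2$. Call the result $\Psi_{ij}$.
5. Apply Lemma 9 to each $\Psi_{ij}$. Estimate the error of every listed concept within $\epsilon/3$, and output the one with the smallest estimate.

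The distribution $\mathcal D'$ is supported on positive examples, so $S$ has negative mean under it. This forces some $\Psi_{ij}$ to correlate with the key. Lemma 8(b) bounds the norm of $\Psi_{ij}$, which makes that correlation strong enough to decode. Under the noisy labels of Section 4, the mean of $S$ returns to essentially zero. Appendix A.7 gives both halves of the argument in full.

## 6 Concluding Remarks

Balance can decide whether a problem is tractable for SQ learners. Removing noise from almost all instances can take a class from efficient learnability to the failure of weak learning. Any general SQ method for instance-dependent noise must therefore use more than the learnability of the clean problem. Observed groups [17] and correlational learners [6] are two such additional resources.

Our result has three limits. The class is built for the separation, and $F$ is obtained by a probabilistic argument. The gap is superpolynomial but far from exponential. Finally, the lower bound concerns SQ algorithms only. As with parities, our hard examples satisfy linear congruences that a learner working with individual examples could exploit. We do not prove hardness of weak learning against all polynomial-time algorithms, and we leave such a result under a standard cryptographic assumption open.

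## A Omitted Proofs

### A.1 Proof for Lemma 4

The first claim is the local de Moivre–Laplace theorem. It applies because $L\Delta=o(m^{2/3})$.

For the second claim, put $j_0=m/2+k_0\Delta$. The second difference of $\ln\binom mj$ is at most
$$-\frac1{j+1}-\frac1{m-j+1}\le-\frac2m.$$
Hence
$$\ell(v)=\ln\binom m{j_0+v}-\ln\binom m{j_0}+\frac{v^2}m$$
is concave on its integer domain, with $\ell(0)=0$. It follows that $\ell(v)\le v\,\ell(1)$ throughout this domain. Take $v=x\Delta$ and
$$s=-\Delta\,\ell(1)=\Delta\left(\ln\frac{j_0+1}{m-j_0}-\frac1m\right)=(1+o(1))\frac{4k_0}L .$$
Outside the domain, $p(k_0+x)=0$. ∎

### A.2 Proof for Lemma 5

**Isolating zero.** Put $c=s/16$. The map $\vartheta(\zeta)=(4c/\pi)\operatorname{artanh}\zeta$ sends the unit disk into the strip $|\operatorname{Im}\vartheta|<c$. Expand
$$e^{ix\vartheta(\zeta)}=\sum_{j\ge0}P_j(x)\zeta^j .$$
Since $\vartheta(0)=0$, each $P_j$ is a polynomial of degree at most $j$. Cauchy's estimate gives $|P_j(x)|\le e^{c|x|}$ for real $x$.

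For real $\vartheta\in[-\pi,\pi]$, the preimage $\zeta(\vartheta)=\tanh(\pi\vartheta/4c)$ satisfies
$$|\zeta(\vartheta)|\le1-e^{-8\pi^2/s}\le1-L^{-1/8}.$$
Let $j_1=\lceil L^{3/4}\rceil$ and define the real polynomial
$$R(x)=\operatorname{Re}\frac1{2\pi}\int_{-\pi}^{\pi}\sum_{j\le j_1}P_j(x)\zeta(\vartheta)^j\,d\vartheta .$$
Then $R(0)=1$. For a nonzero integer $x$, the untruncated series integrates to zero. Bounding its tail gives
$$|R(x)|\le L^{1/8}e^{-L^{5/8}}e^{c|x|}\le\sigma e^{s|x|/16}.$$

**Tilting.** Let $d$ be the odd integer in $[3s^2L/4,\,3s^2L/4+2)$, and let $A=4d/(3s)\ge sL$. Set
$$q(x)=(1-x)\,R(x)^2\,(1+x/A)^d .$$
Then $q(0)=1$, and its degree is at most $d+2j_1+1\le D$. For nonzero integers $x$,
$$|(1-x)R(x)^2|\le(1+|x|)\sigma^2e^{s|x|/8}.\tag{2}$$
For $x\ge-A$ we also have $0\le(1+x/A)^d\le e^{3sx/4}$.

**Positive $x$.** Here $q(x)\le0$ and $|q(x)|\le(1+x)\sigma^2e^{7sx/8}$. Therefore
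$$\sum_{x>0}|q|w=O(\sigma^2s^{-2})\le\sigma,\qquad \sum_{x>0}q^2w\le\sum_{x>0}e^{sx-x^2/L}=e^{o(L)}.$$

**Negative $x$.** If $-A\le x<0$, then $q(x)\le(1+|x|)\sigma^2e^{-5s|x|/8}\le\sigma$. If $x<-A$, then $q(x)\le0$ because $d$ is odd. We claim that for all $x<0$,
$$(1+x/A)^{2d}w(x)\le e^{-s|x|/2}.\tag{3}$$
This is immediate for $x\ge-A$. Otherwise put $v=|x|/A>1$. Using $\ln(v-1)\le v-2$ and $A\ge sL$, the logarithm of the left side is at most
$$sA\left(\tfrac32(v-2)+v-v^2\right)\le-\tfrac12sAv,$$
where the last step is $v^2-3v+3\ge0$. By (2) and (3),
$$\sum_{x<0}q^2w\le\sigma^4\sum_{x<0}(1+|x|)^2e^{-s|x|/4}\le\sigma^2 .$$
Together these bounds give all three parts. ∎

### A.3 Proof for Lemma 6

Fix $r\in\{0,1\}$ and let $\lambda(z)=2\Delta\,\mathbf 1[k(z)\in2\mathbb Z+r]$. We first show that $\lambda$ is nearly uniform in low degree, and then correct it.

**Approximate uniformity.** With $\vartheta_j=\pi j/(2\Delta)$, expansion in roots of unity gives
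$$\lambda(z)=\sum_{j=-\Delta+1}^{\Delta}(-1)^{jr}\prod_{l=1}^m(\cos\vartheta_j+iz_l\sin\vartheta_j).$$
The term $j=0$ equals $1$. For $j\neq0$, the squared Fourier mass of the product is distributed over degrees as $\mathrm{Bin}(m,\sin^2\vartheta_j)$. This distribution has mean at least $Lj^2$. By the Chernoff bound, its mass on degrees at most $L/2$ is at most $e^{-Lj^2/8}$. Summing the square roots over $j$ yields
$$|\mathbb E[(\lambda-1)f]|\le3e^{-L/16}\|f\|_2\qquad\text{whenever }\deg f\le L/2.\tag{4}$$
By (F1), $\|f^2\|_2\le3^{\deg f}\|f\|_2^2$. Thus, uniformly over $f$ of degree at most $2K+1$,
$$\mathbb E[\lambda f^2]=(1+o(1))\|f\|_2^2.\tag{5}$$

**Restricting to a window.** Let $V=\mathrm{span}(\chi_0,\dots,\chi_{2K})$. We have the recurrence
$$\frac{2k(z)}{\sqrt L}\chi_j=b_{j+1}\chi_{j+1}+b_j\chi_{j-1},\qquad b_j^2=\frac{j(m-j+1)}m\le j .$$
Hence $\|kf\|_2^2\le L(2K+1)\|f\|_2^2$ for $f\in V$. Let $I=\{z:k(z)^2\le8L(2K+1)\}$. Applying (5) to $kf$ gives
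$$\mathbb E[\lambda f^2\mathbf 1_{I^c}]\le(\tfrac18+o(1))\|f\|_2^2.$$
Applying (5) to $f$ then gives
$$\mathbb E[\lambda\mathbf 1_If^2]\ge\tfrac12\|f\|_2^2\qquad(f\in V).\tag{6}$$

**Exact correction.** By (6), there is $f^*\in V$ with
$$\mathbb E[\lambda\mathbf 1_If^*f]=-\mathbb E[(\lambda-1)f]\quad\text{for all }f\in V.$$
Taking $f=f^*$ and using (4) and (6) gives $\mathbb E[\lambda\mathbf 1_I(f^*)^2]\le18e^{-L/8}$. By Lemma 4, each level of parity $r$ in $I$ has $\lambda$-mass
$$2p(k)\ge L^{-1/2}e^{-16(2K+1)}\ge e^{-L/25}.$$
Therefore $|f^*|\le1/2$ on these levels.

Set $\nu_r=\lambda(1+\mathbf 1_If^*)$. It satisfies the stated pointwise and level bounds, and $\mathbb E[\nu_rf]=\mathbb Ef$ for all $f\in V$. Since $\nu_r$ is symmetric, it is a $2K$-wise uniform density. ∎

### A.4 Proof for Proposition 7

Note that $Mp_0\in[1/2,1]$ and $D\le K$.

**(a)** Expand $\varphi-\mathbb E\varphi=\sum_{j=1}^Dc_j\chi_j$. Lemmas 4–6 give
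$$c_j^2\le\mathbb E\varphi^2=\mathbb E[\nu_0\varphi^2]\le3p_0e^L\le e^{2L}.$$
On $T$ we have $S\le-\eta^2/4+M2^{-m}\le-\eta^2/5$. A rounded summand depends only on one of $m+1$ levels. It has $O(m)$ bits, since $|\varphi|\le2^{m/2}\|\varphi\|_2$. A lookup table therefore gives the circuit.

**(b)** The sets $T$ and $G$ are disjoint, and $\nu_0^{\otimes M}$ vanishes on both. This gives the three identities. A union bound over blocks gives
$$\mathbb E[(g_++g_-)\mathbf 1_G]\le(1+\rho)\cdot3M\eta^2p_0\le3\eta.$$

**(c)** The densities $\nu$ and $\nu_0$ have the same Fourier coefficients up to degree $2K$. So do $\nu-\beta$ and $\nu_0-\beta$, and so do the corresponding tensor powers. The terms multiplied by $\rho$ in $f_-$ thus cancel up to degree $2K$. Consequently
$$\widehat{f_y-1}\ \text{ vanishes on all sets of size at most }2K.\tag{7}$$
In particular $\mathbb Ef_y=1$. Both $|f_y|$ and $g_y$ are at most $(1+\rho)(3\Delta)^M\le Q^{3M}/2$.

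We next bound $\mathbb E|f_+-g_+|$. Draw $z\sim\nu^{\otimes M}$, and let $X_i=\varphi(z_i)\mathbf 1[k(z_i)<k_0]$. Lemmas 4–6 give $X_i\le\sigma$ and $\sum_i\mathbb EX_i^2\le3\sigma^2$.

The mean of $\varphi$ is the same under $\nu$ as under the uniform measure. Peaks contribute at least $\eta^2p_0$ to it, and higher levels contribute at least $-3\sigma p_0$. Hence
$$\mathbb EX_i\le\mathbb E\varphi-(\eta^2-3\sigma)p_0 .$$
If there is no peak, then $\varphi(z_i)\le X_i$ for every $i$, so
$$\tilde S\le S\le\sum_i(X_i-\mathbb EX_i)-\tfrac12(\eta^2-3\sigma).$$
To have no peak and $\tilde S>-\eta^2/4$, the centered sum must exceed $\eta^2/5$. By (F2), this has probability at most $e^{-1/(4\eta^2)}$. The probability of having no odd block is $\eta^{2M}$. Thus
$$\mathbb E|f_+-g_+|\le e^{-1/(4\eta^2)}+\eta^{2M}.$$

For the negative label, note that $\nu-\beta=\nu\,\mathbf 1[k\neq k_0]$ and $(\nu_0-\beta)^{\otimes M}=\nu_0^{\otimes M}(1-\eta^2)^J$. Therefore
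$$f_-=\rho f_+\mathbf 1[J\ge1]+\nu_0^{\otimes M}\big(1-\rho(1-(1-\eta^2)^J)\big).$$
The last factor is always at least $-\rho$, and it is nonnegative when $J\le1/\eta$. Under $\nu_0^{\otimes M}$, the count $J$ is binomial with mean at most $3$, so $\mathbb P(J\ge j)\le3^j/j!$. Taking $j=\lceil1/\eta\rceil$ gives
$$\mathbb E|f_--g_-|\le\rho\,\eta^{2M}+\rho\,3^j/j! .$$
Both error bounds are at most $e^{-1/\eta}$. This is smaller than $Q^{-K}=e^{-\Theta(L^3)}$.

**(d)** Let $\mu$ be any of $\nu,\ \nu-\beta,\ \nu_0,\ \nu_0-\beta$. Then $0\le\mu\le\mu'$ for a $2K$-wise uniform density $\mu'\le3\Delta$. For every $f$ of degree at most $K$,
$$|\mathbb E[\mu f]|\le\mathbb E[\mu'f^2]^{1/2}=\|f\|_2 .$$
So $\mu$ has squared Fourier mass at most $1$ in degrees up to $K$, and at most $3\Delta$ in total. With $r_0=Q^{-1/2}$,
$$\mathrm{Stab}_{r_0}(\mu^{\otimes M})=\mathrm{Stab}_{r_0}(\mu)^M\le(1+r_0+3\Delta r_0^K)^M\le2 .$$
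Since $\sqrt{\mathrm{Stab}_{r_0}}$ is a norm, we obtain $\mathrm{Stab}_{r_0}(f_y)\le32\rho^2$. For $0\le r\le7M/Q$ we have $r/r_0\le Q^{-1/3}$. By (7),
$$\mathrm{Stab}_r(f_y-1)\le(r/r_0)^{2K}\cdot32\rho^2\le Q^{-K/2}.$$
∎

### A.5 Proof for Lemma 8

Choose $F$ so that its values are uniform on $\Omega$ and $W$-wise independent. Since $|\Omega|$ is a power of two, we can truncate a random polynomial of degree less than $W$ over a field of size $\max\{2^n,|\Omega|\}$. This has a circuit of size $Q^{O(D)}$. We show that each property fails with probability less than $1/2$.

**(a)** There are at most $8Q^{14M}$ functions, each bounded by $Q^{6M}$. Also $2^n=Q^{30M}$. By pairwise independence and Chebyshev's inequality, the failure probability is at most
$$8Q^{14M}\cdot Q^{12M+2K}\cdot Q^{-30M}<\tfrac12 .$$

**(b)** Fix $i,j$ and a function $A$ with $\|A\|=1$. Draw $\omega$ uniformly. By the Chernoff bound, every pointer value occurs at most $2m/\Delta$ times in block $i$, except with probability $\Delta e^{-m/(3\Delta)}\le2^{-3n}$.

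Condition on such pointers. Then $\langle A,\Phi_{ij}\rangle$ is a polynomial of degree $j$ in the signs. Its second moment is at most
$$\binom mj^{-1}(2m/\Delta)^j\Delta^j\le(2j)^j .$$
By (F1) with $r=3n$ and Markov's inequality, its magnitude exceeds $\Lambda$ with probability at most $2^{-3n}$. Overall,
$$\mathbb P\big(|\langle A,\Phi_{ij}(\omega)\rangle|>\Lambda\big)\le2^{-2n}.$$

Call a seed *bad* for $(i,j,A)$ if this event occurs at $\omega=F(t)$. By $W$-wise independence, there are $W$ or more bad seeds with probability at most $\binom{2^n}W2^{-2nW}\le2^{-nW}$. Take a $1/2$-net of the unit sphere of functions on $[\Delta]^j$, of size at most $5^W$. Since $MD\,5^W2^{-nW}<1/2$, with probability greater than $1/2$ every net point has fewer than $W$ bad seeds, for all $i,j$.

On this event, suppose each seed has probability at most $1/(WB)$. Bad seeds then contribute at most $1$ to $|\langle A,\mathbb E\Phi_{ij}\rangle|$, and the others contribute at most $\Lambda$. Passing from the net to the sphere gives $\|\mathbb E\Phi_{ij}\|\le2(\Lambda+1)$. ∎

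### A.6 Proof for Lemma 9

**Reduction to a sign vector.** Suppose $|\langle\Psi,u^{\otimes j}\rangle|\ge\tau/2$. Clip the entries of $\Psi$ to $[-\Gamma,\Gamma]$, where $\Gamma=36\Lambda^2/\tau$. This changes $\Psi$ in $L^1$ by at most $\|\Psi\|^2/\Gamma\le\tau/4$. The clipped function equals $\Gamma\,\mathbb E_\lambda\operatorname{sign}(\Psi-\lambda)$, for $\lambda$ uniform on $[-\Gamma,\Gamma]$. By averaging, there are $\lambda$ and $\alpha_2,\dots,\alpha_j$ such that
$$\big|\mathbb E_\alpha\big[\operatorname{sign}(\Psi(\alpha,\alpha_2,\dots,\alpha_j)-\lambda)\,u(\alpha)\big]\big|\ge\frac{\tau}{4\Gamma}=\gamma .$$
As $\lambda$ and $\alpha_2,\dots,\alpha_j$ vary, at most $\Delta^{j-1}(\Delta+1)$ sign vectors arise. We enumerate them and their negations. One of these vectors, $\psi$, satisfies $\langle\psi,u\rangle\ge\gamma$.

**Decoding.** For each $v\in\mathbb F_Q$, list the points $(v,o)$ with
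$$\mathbb E_{v'}[\psi(v,v')(-1)^{\langle o,v'\rangle}]\ge\gamma/2.$$
Parseval's identity bounds the total number of points by $4Q/\gamma^2$. Since $\langle\psi,u\rangle\ge\gamma$, the polynomial $\kappa$ of $u$ passes through at least $\gamma Q/2$ of them. By (F3) we can list it, provided $Q>112M/\gamma^4$. This holds because $\ln n=O(D)$, so
$$\ln(M/\gamma^4)=O(L+D^2)=o(L^2),$$
whereas $\log_2Q=L^2$. ∎

### A.7 Proof for Theorem 1

**Part (i).** Let the target be $c_u$. If Algorithm 1 stops in Step 1, its error is at most $0.6\epsilon$. Otherwise the positive mass is at least $0.4\epsilon$. All positive examples have header $\mathsf H$, so the probability that $Y=+1$ and a given header bit is $1$ is either $0$ or at least $0.4\epsilon$. One query of tolerance $\epsilon/10$ determines each bit.

In Step 2, estimate the positive mass of each prefix within $\theta/3$, and extend it if the estimate is at least $2\theta/3$. Every positive seed of mass at least $\theta$ survives. Every survivor has positive mass at least $\theta/3$, so at most $3/\theta$ prefixes survive at each length. In particular, $\mathcal L$ contains only positive seeds. Stopping in Step 3 therefore gives error at most $0.6\epsilon$.

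If the algorithm continues, the positive mass outside $\mathcal L$ is at least $0.4\epsilon$. Each seed then has $\mathcal D'$-probability at most $\theta/(0.4\epsilon)\le1/(WB)$. Each entry in Step 4 is $B$ times a ratio of two statistical queries. Tolerance $\epsilon\tau/(100B)$ suffices, with ample room for computing to finite precision. Lemma 8(b) now gives $\|\Psi_{ij}\|\le3\Lambda$.

Every seed in the support of $\mathcal D'$ has $z^u(F(t))\in T$. By Proposition 7(a) and (1), some $i,j$ satisfy
$$\big|\langle u^{\otimes j},\mathbb E_{\mathcal D'}\Phi_{ij}\rangle\big|\ge\frac{\eta^2}{5MDe^L}\ge\tau .$$
Thus $|\langle u^{\otimes j},\Psi_{ij}\rangle|\ge\tau/2$, and Lemma 9 lists $u$. Since $c_u$ has error zero, Step 5 returns a concept with error at most $2\epsilon/3$. The running time and the inverse tolerance are polynomial in $N$ and $1/\epsilon$.

**Part (ii): the hard instances.** Let $U$ be uniform on pairs $(t,y)$, with the header fixed to $\mathsf H$. Write $f^u(t,y)=f_y^u(F(t))$, and define $g^u$ in the same way. Let $P_u$ have density $g^u/\mathbb E_Ug^u$ relative to $U$. Proposition 7(c) and Lemma 8(a) give
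$$|\mathbb E_Ug^u-1|\le3Q^{-K},\qquad \mathbb E_U\left|\frac{g^u}{\mathbb E_Ug^u}-f^u\right|\le5Q^{-K}.\tag{8}$$

Put $Z=b$ when $z^u(F(t))\in G$, and $Z=a$ otherwise. By Proposition 7(b), the observed label under $P_u$ equals $c_u$ on group $a$. On group $b$, the clean label is $-1$, and the observed label is $+1$ with probability $1/(1+\rho)=\eta$. Moreover,
$$P_u(Z=b)\le\frac{3\eta/2+Q^{-K}}{1-3Q^{-K}}\le2\eta.$$
So $P_u$ is an instance of the required form.

**Part (ii): queries reveal little.** Let $u\ne u'$ have correlation $r\in[0,7M/Q]$. For uniform $\omega$, the arrays $z^u$ and $z^{u'}$ are uniform, and their coordinate pairs are independent with correlation $r$. Hence
$$\mathbb E_\omega[(f_y^u-1)(f_y^{u'}-1)]=\mathrm{Stab}_r(f_y-1).$$
Proposition 7(c,d) and Lemma 8(a) therefore give, in $L^2(U)$,
$$|\langle f^u-1,f^{u'}-1\rangle|\le2Q^{-K/2},\qquad \|f^u-1\|^2\le Q^{6M}.$$

Set $\delta=Q^{-K/5}$ and fix a query $\psi$. Let $\mathcal A$ be the set of keys with $\langle f^u-1,\psi\rangle\ge\delta/2$. By the Cauchy–Schwarz inequality,
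$$\frac{\delta^2}4|\mathcal A|^2\le\Big\|\sum_{u\in\mathcal A}(f^u-1)\Big\|^2\le Q^{6M}|\mathcal A|+2Q^{-K/2}|\mathcal A|^2 .$$
Since $2Q^{-K/2}\le\delta^2/8$, we get $|\mathcal A|\le8Q^{6M}/\delta^2$. The same bound holds for $-\psi$. There are $Q^{7M}$ keys, and $16Q^{-M}/\delta^2\le\delta^2$. Together with (8), this shows that all but a $\delta^2$ fraction of keys satisfy
$$|\mathbb E_{P_u}\psi-\mathbb E_U\psi|\le\delta.\tag{9}$$

Let the oracle answer $\mathbb E_U\psi$ whenever that answer is valid. Fix the coins of an algorithm making at most $1/\delta$ queries of tolerance at least $\delta$, and run it against the answers of $U$. This determines its queries and its output $h$.

For all but a $2\delta$ fraction of keys, (9) holds for each of these queries and for the additional query $y\,h(x)$. For such a key, the real run coincides with this one and $\mathbb E_{P_u}[\tilde Yh(X)]\le\delta$. Averaging over the coins, there is a key for which, with probability at least $1-2\delta$,
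$$\mathbb P(h(X)\ne\tilde Y)\ge\tfrac12-\tfrac\delta2.$$
The bound on $R_{\mathcal D}(h)$ follows because $\mathbb P(\tilde Y\neq Y)\le2\eta^2$.

**Parameters.** We have $\ln N=\Theta(DL^2)=\Theta(L^3/\ln^2L)$. It follows that $\ln\ln N=\Theta(\ln L)$ and $\eta\le\exp(-(\ln N)^{1/6})$. Finally,
$$\frac1\delta=Q^{K/5}=N^{\Theta(K/D)}=N^{\Theta((\ln\ln N)^2)}.$$
Choosing $c_0$ small enough that $\delta_N\ge\delta$ completes the proof. ∎
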